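# Fixed Points of Locally Tangent Cone Mappings, with an Application to Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gabor and Rykaczewski, extending a theorem of Persson, showed that a sup-monotone cone mapping has a nonzero fixed point if its feasible set $\{x : f(x)\le x\}$ is bounded and meets the interior of the cone. We remove both global hypotheses. Sup-monotonicity is replaced by a tangency condition on arbitrarily close pairs of points at the boundary of the feasible set. Boundedness is replaced by an a priori bound, in one direction, on one connected component. We also strengthen the conclusion. If $k$ components of the feasible set meet the interior of the cone, and the interior of the feasible set has $m$ bounded components, then there are at least $k+m$ fixed points. This bound is attained for all $k\ge1$ and $m\ge0$. The results hold for normal solid cones in Banach spaces and need no scalability, smoothness or nondegeneracy.

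**Index Terms.** Cone mappings, tangency condition, fixed point index, neural networks.

## I. Introduction

We begin with the notation and the two topological tools used in the paper.

Let $X\ne\{0\}$ be a real Banach space, with open balls $\mathcal B(x,r)$. A *cone* is a closed convex set $K$ with $\mathbb R_+K\subset K$ and $K\cap(-K)=\{0\}$. We fix cones $P\subset K$ with $\operatorname{int}P\neq\emptyset$. Our mappings act on $P$, while $K$ defines the order:
$$x\le y\iff y-x\in K,\qquad x\ll y\iff y-x\in\operatorname{int}K .$$
We assume that $K$ is *normal*: for some constant $\kappa$, $0\le x\le y$ implies $\|x\|\le\kappa\|y\|$. This is automatic in $\mathbb R^N$. Put
$$[0,y]:=\{x\in P: x\le y\},\qquad V_y:=\{x\in P: x\ll y\}.$$

**Remark 1.** Let $K^*$ be the set of continuous linear functionals that are nonnegative on $K$. Each nonzero $\varphi\in K^*$ is positive on $\operatorname{int}K$, and each point of $\partial K$ is annihilated by some nonzero $\varphi\in K^*$. The set $\partial K$ is nowhere dense. Fix $v\in\operatorname{int}P$ and let
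$$\tau(z):=\min\{s\in\mathbb R: z\le sv\}.$$
Then $\tau$ is Lipschitz and nondecreasing, $\tau(z)v-z\in\partial K$, and $z\le0$ if and only if $\tau(z)\le0$.

**Definition 1.** A mapping $f$ is *monotone* if $x\le y$ implies $f(x)\le f(y)$. It is *sup-monotone* [1] if $x\le y$, $x\ne y$, implies $f(x)\le\sup\{y,f(y)\}$.

Interiors, and the set $\partial K$, always refer to $X$. For the sets on which an index is computed, openness and boundaries are relative to $P$ or to $[0,T]\times P$.

**Theorem 1** ([3, Section 11]). *To each bounded open $\Omega\subset P$ and each continuous compact $g\colon\overline\Omega\to P$ without fixed points on $\partial\Omega$ one can assign an integer $i(g,\Omega)$ with the following properties.*

1. *Existence: if $i(g,\Omega)\ne0$, then $g$ has a fixed point in $\Omega$.*
2. *Excision: if an open $\Omega'\subset\Omega$ contains all fixed points of $g$, then $i(g,\Omega')=i(g,\Omega)$.*
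3. *Normalization: a constant mapping with value in $\Omega$ has index $1$.*
4. *Homotopy: let $\mathcal O\subset[0,T]\times P$ be bounded and open, with sections $\mathcal O_t$. If $h\colon\overline{\mathcal O}\to P$ is continuous and compact, and $h(t,x)\ne x$ on $\partial\mathcal O$, then $i(h(t,\cdot),\mathcal O_t)$ does not depend on $t$.*

The second tool is a standard form of the Kuratowski–Whyburn separation lemma.

**Lemma 1.** *Let $L$ be a closed subset of a metric space, and suppose that bounded closed subsets of $L$ are compact. Let $A$ be a compact union of components of $L$, and let $W\supset A$ be open. Then there is a bounded open $\Omega$ with $A\subset\Omega$, $\overline\Omega\subset W$ and $\partial\Omega\cap L=\emptyset$.*

*Proof.* Take a bounded open $W'\supset A$ with $\overline{W'}\subset W$. No component of the compact set $L\cap\overline{W'}$ meets both $A$ and $\partial W'$. By [4, Chapter I], this set is therefore a disjoint union of compact sets $L_1\supset A$ and $L_2\supset L\cap\partial W'$. Let $\Omega$ be a sufficiently small neighbourhood of $L_1$. ∎

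## II. Motivation

For $f\colon P\to P$, the *feasible set* and the set of *strongly feasible* points are
$$\mathcal S_f:=\{x\in P: f(x)\le x\},\qquad \mathcal S_f^+:=\mathcal S_f\cap\operatorname{int}K .$$

In Yates' theory of power control [5], a feasible, monotone and strictly scalable mapping has a unique fixed point. Persson [2] dispensed with scalability. He proved that a continuous monotone self-mapping of $\mathbb R^N_+$ has a nonzero fixed point if $\mathcal S_f$ is bounded and $\mathcal S_f^+\neq\emptyset$. The main existence theorem of Gabor and Rykaczewski extends this as follows.

**Theorem 2** ([1, Theorem 5]). *Let $\mathbb R^N_+\subset K\subset\mathbb R^N$, and let $f\colon K\to K$ be continuous and sup-monotone. If $\mathcal S_f$ is bounded and $\mathcal S_f^+\ne\emptyset$, then $f$ has a nonzero fixed point.*

We have written out two assumptions that are used in the proof in [1]: the boundedness of $\mathcal S_f$ and the positivity of $f$.

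Cabada and Cid [7] carried Persson's result to Banach spaces, and their work was refined in [8], [9]. The closest later results are those of Cabada, Cid and Infante [10], [11]. They obtain a nonzero fixed point from a strongly feasible point, monotonicity on a conical shell, and an expansion or index-zero condition. Known multiplicity results, from Amann's three fixed point theorem [3] to [1, Theorem 6] and [16], start from ordered lower and upper solutions or from nested shells.

All of these hypotheses control $f$ on an entire order interval, shell or sphere. Our hypothesis is local, and no invariant order interval is assumed. The main results are:

- Theorem 4, which gives the conclusion of Theorem 2 under the local hypothesis, without boundedness of $\mathcal S_f$;
- Theorem 5, which gives a sharp lower bound for the number of fixed points in terms of the topology of $\mathcal S_f$.

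For sup-monotone mappings, Theorem 3 also locates the fixed points. We do not claim that our results contain the shell theorems, whose hypotheses are of a different kind.

Two homotopies used below are classical. The homotopy $f+sw$ goes back to Krasnosel'skii [14] and appears in [1], [2]. Producing upper solutions by deforming $f$ to a constant is an idea familiar from the work of Dancer and Hess [12].

### A. Neural networks

A neural network is a composition of layers $x\mapsto\sigma(Wx+b)$. With nonnegative weights and nondecreasing activations it is monotone, and fixed points of such networks are studied in [6]. Theorem 2 is hard to apply to more general networks for two reasons. A negative weight that is active far from $\mathcal S_f$ can destroy sup-monotonicity. Moreover, if the last activation is bounded, then $\mathcal S_f$ is never bounded. Section VIII deals with both situations.

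## III. Localizing the monotonicity assumption

Throughout the paper we assume:

**(f)** $f\colon P\to P$ is continuous and maps bounded sets to relatively compact sets.

The words "by compactness" refer to the following consequence of (f). A bounded sequence in $P$ satisfying $x_n=a_nf(x_n)+b_n$, with $a_n\in\mathbb R$ bounded and $b_n\in X$ convergent, has a convergent subsequence.

**Definition 2.** A pair $(x,y)\in P\times\mathcal S_f$ is *tangent* if, for every $\varphi\in K^*$,
$$x\le y\ \text{ and }\ \varphi(x)=\varphi(y)\quad\Longrightarrow\quad\varphi(f(x))\le\varphi(x).$$

Thus, if $x$ lies on the boundary of $y-K$, the vector $f(x)-x$ does not point out of $y-K$. This is a weak form of Volkmann's quasimonotonicity [13]. Our hypothesis is:

**(T)** every $z\in\mathcal S_f$ has an open neighbourhood $U_z\subset X$ such that all pairs $(x,y)\in(P\cap U_z)\times(\mathcal S_f\cap U_z)$ are tangent.

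**Remark 2.** A pair with $x\in\mathcal S_f$ is always tangent, so (T) is a condition only at the boundary of $\mathcal S_f$.

If $f$ is monotone or sup-monotone, then $x\le y\in\mathcal S_f$ implies $f(x)\le y$. In that case *all* pairs are tangent, and in particular (T) holds.

Next we weaken boundedness. For $w\in\operatorname{int}P$ let
$$L_w:=\{x\in P: x=f(x)+sw\text{ for some }s\ge0\}\subset\mathcal S_f .$$
This set is closed, and its bounded closed subsets are compact.

**Definition 3.** A set $A\subset\mathcal S_f$ is *confined* if $A\cap L_w$ is bounded for some $w\in\operatorname{int}P$. A *chamber* is a connected component of $\operatorname{int}\mathcal S_f$.

Bounded sets are confined. Every chamber $G$ is open and contained in $\mathcal S_f^+$. We shall use two elementary facts:
$$\overline G\cap\operatorname{int}\mathcal S_f=G,\qquad\quad x\in\operatorname{int}P,\ f(x)\ll x\ \Longrightarrow\ x\in\operatorname{int}\mathcal S_f. \tag{1}$$

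## IV. Descent to a fixed point

Under (T), the iterates of a feasible point need not decrease, or even remain feasible. We use implicit steps instead. For $y\in\mathcal S_f$ put
$$h^y_t(x):=tf(x)+(1-t)y,\qquad \Gamma_y:=\{(t,x)\in[0,1]\times[0,y]: x=h_t^y(x)\}.$$
The set $\Gamma_y$ is compact and contains $(0,y)$. If $(t,x)\in\Gamma_y$ and $t>0$, then $x-f(x)=\frac{1-t}{t}(y-x)\ge0$. Hence
$$(t,x)\in\Gamma_y\ \Longrightarrow\ x\in\mathcal S_f. \tag{2}$$

**Lemma 2.** *Let $y\in\mathcal S_f^+$ and $0<T\le1$. Let $\mathcal O\subset[0,T]\times P$ be bounded and open, with $\partial\mathcal O\cap\Gamma_y=\emptyset$. Suppose that $(x,y)$ is tangent for every $(t,x)\in\overline{\mathcal O}$. Then, for all $\theta<1$ sufficiently close to $1$,*
$$i(\theta h_T^y,\ \mathcal O_T\cap V_y)=\begin{cases}1,&(0,y)\in\mathcal O,\\ 0,&(0,y)\notin\mathcal O.\end{cases}$$

*Proof.* Let $(t,x)$ be a boundary point of $\mathcal O\cap([0,T]\times V_y)$. Then $x\le y$, and either $(t,x)\in\partial\mathcal O$ or $y-x\in\partial K$. We show that $x\ne\theta h_t^y(x)$ for $\theta$ near $1$.

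If there were solutions of the first kind with $\theta\to1$, compactness would give a point of $\partial\mathcal O\cap\Gamma_y$.

In the second case, choose a nonzero $\varphi\in K^*$ with $\varphi(x)=\varphi(y)$. This number is positive because $y\gg0$. Tangency gives $\varphi(\theta h^y_t(x))\le\theta\varphi(x)<\varphi(x)$.

By the homotopy property, the index equals that of the constant $\theta y\in V_y$ on $\mathcal O_0\cap V_y$. Since $(0,y)\notin\partial\mathcal O$, for $\theta$ near $1$ we have $(0,\theta y)\in\mathcal O$ exactly when $(0,y)\in\mathcal O$. ∎

The next lemma shows that a short implicit step cannot leave the interior of the feasible set.

**Lemma 3.** *Assume (T), and let $z\in\mathcal S_f$ and $y\in U_z\cap\operatorname{int}\mathcal S_f$. If $(t,x)\in\Gamma_y$, $t<1$ and $x\in U_z$, then $x\in\operatorname{int}\mathcal S_f$.*

*Proof.* We may assume $t>0$. Since $y\in\operatorname{int}P$, also $x=tf(x)+(1-t)y\in\operatorname{int}P$. If the claim fails, there are $x_n\in P\setminus\mathcal S_f$ with $x_n\to x$. The numbers $s_n:=\tau(f(x_n)-x_n)$ are positive, and they tend to $0$ by (2). Put
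$$e_n:=s_nv+x_n-f(x_n)\in\partial K,\qquad y_n:=x_n+\tfrac{t}{1-t}\,e_n .$$
Then $x_n\le y_n$ and $y_n\to x+\frac t{1-t}(x-f(x))=y$. For large $n$ we have $y_n\in\mathcal S_f$ and $x_n,y_n\in U_z$, so $(x_n,y_n)$ is tangent.

Choose a nonzero $\varphi\in K^*$ with $\varphi(e_n)=0$. Then $\varphi(x_n)=\varphi(y_n)$, but $\varphi(f(x_n)-x_n)=s_n\varphi(v)>0$. This contradicts tangency. ∎

**Definition 4.** Let $E$ be a chamber or a component of $\mathcal S_f^+$. A point $p\in\overline E$ is a *root* of $E$ if $(t,x)\in\Gamma_p$ and $x\in\overline E$ imply $x=p$.

**Lemma 4.** *Assume (T), and let $E$ be a chamber or a component of $\mathcal S_f^+$.*

*(a) For each $z\in\overline E$ there is a root $p$ of $E$ with $p\le z$.*

*(b) For each root $p$ and each $\varepsilon>0$ there is $\delta\in(0,\varepsilon)$ such that*
$$y\in\mathcal S_f\cap\mathcal B(p,\delta),\quad (t,x)\in\Gamma_y,\quad x\in\overline E\quad\Longrightarrow\quad x\in\mathcal B(p,\varepsilon).$$

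*(c) Every root is a fixed point of $f$.*

*Proof.* (a) The set
$$Q:=\overline E\cap[0,z]\cap\overline{\operatorname{conv}}\big(\{z\}\cup f([0,z])\big)$$
contains $z$ and is compact by Mazur's theorem. By the finite intersection property, every chain in $Q$ has a lower bound in $Q$. Hence $Q$ has a minimal element $p$. If $(t,x)\in\Gamma_p$ and $x\in\overline E$, then $x\le p\le z$ and $x=tf(x)+(1-t)p\in Q$. Thus $x=p$.

(b) Otherwise, compactness gives $(t,x)\in\Gamma_p$ with $x\in\overline E$ and $\|x-p\|\ge\varepsilon$, contrary to the definition of a root.

(c) Take $\varepsilon$ with $\mathcal B(p,\varepsilon)\subset U_p$, take $\delta$ from (b), and choose $y\in E\cap\mathcal B(p,\delta)$. Put
$$L:=\{(t,x)\in\Gamma_y: t\le\tfrac12\},\qquad A:=\{(t,x)\in L: x\in\overline E\}.$$
The set $A$ is compact and contains $(0,y)$. By (b), its points satisfy $x\in\mathcal B(p,\varepsilon)$.

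We claim that $A$ is a union of components of $L$. If $E$ is a chamber, Lemma 3 and (1) give $A=\{(t,x)\in L:x\in E\}$, so $A$ is open and closed in $L$. Now let $E$ be a component of $\mathcal S_f^+$. Every $(t,x)\in L$ satisfies $x\ge y/2\gg0$. Hence the projection $(t,x)\mapsto x$ maps $L$ into $\mathcal S_f^+$, and $A$ is the preimage of the component $E=\overline E\cap\mathcal S_f^+$. This proves the claim.

Suppose that $A$ has no point with $t=\frac12$. Apply Lemma 1 in $[0,\frac12]\times P$, with $W=[0,\frac12)\times(P\cap U_p)$. We obtain a set $\mathcal O\ni(0,y)$ that satisfies the assumptions of Lemma 2 and has $\mathcal O_{1/2}=\emptyset$. Lemma 2 then assigns index $1$ to the empty set, which is impossible.

Hence $x=\frac12f(x)+\frac12y$ for some $x\in\mathcal B(p,\varepsilon)$. Letting $\varepsilon\to0$ gives $p=f(p)$. ∎

## V. Existence of nonzero fixed points via the fixed point index

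We first treat the case in which tangency is also known for distant pairs.

**Theorem 3.** *Let $E\subset\mathcal S_f^+$ be nonempty and connected, and let $C$ be the component of $\mathcal S_f$ containing $E$. Suppose that all pairs in $P\times E$ are tangent.*

*(a) There is a fixed point $p\in C$ such that $p\le y$ for every $y\in E$.*

*(b) If $C$ is confined, there is a fixed point $q\in C$ such that no $y\in E$ satisfies $q\ll y$.*

*Proof. Step 1.* Let $x=\theta f(x)$ with $0<\theta<1$. Suppose that $y-x\in\partial K$ for some $y\in E$. Choose $\varphi\in K^*$ with $\varphi(x)=\varphi(y)>0$. Then $\varphi(x)=\theta\varphi(f(x))\le\theta\varphi(x)$, which is false. Since $E$ is connected, it follows that
$$E\subset x+\operatorname{int}K\qquad\text{or}\qquad E\cap(x+K)=\emptyset. \tag{3}$$

*Step 2.* Fix $y_0\in E$, and let $M$ be the projection of $\Gamma_{y_0}$ to $P$. For (a), put $L:=M$. For (b), choose $w$ with $C\cap L_w$ bounded and put $L:=M\cup L_w$.

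By (2), $L\subset\mathcal S_f$. So $A:=C\cap L$ is a compact union of components of $L$, and it contains $y_0$. Lemma 1 gives open sets $\Omega_n\supset A$, contained in the $1/n$-neighbourhood of $A$, with $\partial\Omega_n\cap L=\emptyset$. By Lemma 2 with $\mathcal O=[0,1]\times\Omega_n$,
$$i(\theta_nf,\ \Omega_n\cap V_{y_0})=1 \tag{4}$$
for $\theta_n\in(1-1/n,1)$ close enough to $1$.

Thus $\theta_nf$ has a fixed point $p_n\in\Omega_n$ with $p_n\ll y_0$. By (3), $p_n\ll y$ for all $y\in E$. A subsequence converges to a point $p\in A$, which satisfies (a).

*Step 3.* In case (b), the mappings $f+sw$, $s\ge0$, have no fixed points on $\partial\Omega_n$. For large $s$ they have none in $\overline{\Omega_n}$. Hence $i(f,\Omega_n)=0$. By compactness and homotopy, also $i(\theta_nf,\Omega_n)=0$ if $\theta_n$ is close enough to $1$.

Comparing this with (4), we find a fixed point $q_n\in\Omega_n\setminus V_{y_0}$ of $\theta_nf$. By (3), $q_n\not\le y$ for all $y\in E$. A subsequence converges to a point $q\in A$, which satisfies (b). ∎

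**Remark 3.** Theorem 3 applies to every sup-monotone mapping. If a confined component $C$ lies in $\operatorname{int}K$, we may take $E=C$. Then $C$ has a least element, this element is fixed, and $C$ has a fixed point on its weak Pareto frontier. Least feasible elements are classical for the orthant order [15], where infima are available. Here $K$ need not define a lattice.

We can now prove the first main result.

**Theorem 4.** *Assume (T), and let $C$ be a component of $\mathcal S_f$ that contains a strongly feasible point. Then $C$ contains a fixed point of $f$. If $C$ is confined, in particular if it is bounded, then $C$ contains a nonzero fixed point.*

*Proof.* Let $E\subset C$ be a component of $\mathcal S_f^+$. By Lemma 4 it has a root $p\in\overline E\subset C$, and $f(p)=p$.

It remains to consider the case in which $C$ is confined and $p=0$. Since $0\in\overline E$ and $K$ is normal, there is $y\in E$ with $[0,y]\subset U_0$. Every pair $(x,y)$ with $x\in P$ is then tangent, because the condition is void unless $x\le y$. Theorem 3(b), applied to the set $\{y\}$, gives a fixed point $q\in C$ with $q\not\ll y$. Since $0\ll y$, we have $q\ne0$. ∎

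By Remark 2, Theorem 4 contains Theorem 2 and Persson's theorem.

## VI. The number of fixed points

Different chambers may touch, and a fixed point may belong to the closures of several of them. The key to counting is that an isolated fixed point is a *root* of at most one.

**Lemma 5.** *Assume (T). Let $p$ be a root of a chamber $G$, and let $B$ be an open ball centred at $p$ with $\overline B\subset U_p$. Suppose that $p$ is the only fixed point in $\overline G\cap\overline B$.*

*(a) For every $w\in\operatorname{int}P$ we have $i(f+sw,G\cap B)=1$ for all small $s>0$.*

*(b) If $y\in\operatorname{int}\mathcal S_f$ is close enough to $p$ and $y-p\notin\partial K$, then $y\in G$ if and only if $p\ll y$.*

*Proof. Step 1.* Put $\Omega:=G\cap B$. Take $\delta$ from Lemma 4(b), with $\varepsilon$ the radius of $B$. Call $y$ *admissible* if $y\in\mathcal B(p,\delta)\cap\operatorname{int}\mathcal S_f$ and $y-p\notin\partial K$. An admissible $y$ satisfies either $p\ll y$ or $p\not\le y$.

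Fix an admissible $y$. If $(t,x)\in\Gamma_y$, $t<1$ and $x\in\overline G$, then $x\in B$ by Lemma 4(b), and $x\in G$ by Lemma 3 and (1). Hence $\Gamma_y$ misses $[0,T]\times\partial\Omega$ for every $T\in(0,1)$. By Lemma 2, for each such $T$ and for $\theta<1$ close enough to $1$,
$$i(\theta h^y_T,\ \Omega\cap V_y)=\mathbb 1_G(y), \tag{5}$$
where $\mathbb 1_G$ is the indicator function of $G$.

*Step 2.* By compactness, the fixed points of $\theta h_t^y+sw$ in $\overline\Omega$ lie in any prescribed neighbourhood of $p$ once $(\theta,t,s)$ is close to $(1,1,0)$. If $p\not\le y$, the left side of (5) therefore vanishes for $T$ and $\theta$ close to $1$. So $y\notin G$ in this case.

*Step 3.* Let $p\ll y$. Choose $\eta\in(0,1)$ such that, whenever $1-\theta,\ 1-t,\ s\in[0,\eta]$, every fixed point $x\in\overline\Omega$ of $\theta h_t^y+sw$ satisfies
$$x\in B,\qquad x\ll y,\qquad f(x)\ll y .$$
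If moreover $\theta=1$ and $(t,s)\ne(1,0)$, then
$$x=tf(x)+(1-t)y+sw\in\operatorname{int}P,\qquad x-f(x)=(1-t)(y-f(x))+sw\gg0 .$$
By (1), $x\in\Omega$.

Let $T:=1-\eta$ and $0<s\le\eta$. We have just shown that the linear homotopy from $f+sw$ to $h_T^y$ has no fixed points on $\partial\Omega$. Taking $\theta$ close to $1$ and using excision and (5), we obtain
$$i(f+sw,\Omega)=i(h_T^y,\Omega)=i(\theta h^y_T,\Omega)=i(\theta h^y_T,\Omega\cap V_y)=\mathbb 1_G(y). \tag{6}$$

*Step 4.* The set $G$ is open, $p\in\overline G$, and $\partial K$ is nowhere dense. So $G$ contains an admissible point $y$. By Step 2, $p\ll y$, and (6) gives (a). By (a) and (6), every admissible $y\gg p$ belongs to $G$. Together with Step 2, this gives (b). ∎

Here is the second main result.

**Theorem 5.** *Assume (T). Let $C$ be a component of $\mathcal S_f$ that contains a strongly feasible point and $m\ge0$ distinct confined chambers. Then $C$ contains at least $m+1$ fixed points.*

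*Consequently, if at least $k$ components of $\mathcal S_f$ contain strongly feasible points, and $\mathcal S_f$ has at least $m$ confined chambers, then*
$$\#\operatorname{Fix}f\ \ge\ k+m. \tag{7}$$

*Proof.* The case $m=0$ is covered by Theorem 4, so let $m\ge1$. We may assume that $C$ contains only finitely many fixed points. Then Lemma 5 applies to every root of every chamber in $C$.

*Step 1: different chambers in $C$ have no common root.* Let $p$ be a root of $G$ and of $G'$. Choose $y\in G'$ close to $p$ with $y-p\notin\partial K$. Lemma 5(b) for $G'$ gives $p\ll y$. Lemma 5(b) for $G$ then gives $y\in G$. Hence $G=G'$.

*Step 2: choice of a chamber.* Let $G_1,\dots,G_m$ be the given chambers, and choose a root $p_j$ of each $G_j$. By Lemma 4(c) and Step 1, these are $m$ distinct fixed points in $C$. Suppose that $C$ contains no other fixed point.

By Step 1, $p_j$ is then the only root of $G_j$. By Lemma 4(a), it is the least element of $\overline{G_j}$. Choose $j$ such that $p:=p_j$ is a maximal element of $\{p_1,\dots,p_m\}$, and put $G:=G_j$. Every fixed point in $\overline G$ is some $p_l\ge p$. Hence $p$ is the only fixed point in $\overline G$.

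*Step 3: the contradiction.* Take a ball $B$ as in Lemma 5. Since $G$ is confined, there are $w\in\operatorname{int}P$ and an open ball $B'\supset B$ containing $G\cap L_w$.

For $s>0$, every fixed point of $f+sw$ in $\overline G$ lies in $G\cap L_w$, by (1). So $i(f+sw,G\cap B')$ is defined and does not depend on $s>0$. For large $s$ there are no such fixed points, and the index is $0$. For small $s$, compactness and Step 2 put all of them in $B$. By excision and Lemma 5(a), the index is then $1$.

This contradiction proves the first assertion. Summing over components gives (7). ∎

**Corollary 1.** *Under the assumptions of Theorem 2, the number of fixed points is at least the number of components of $\mathcal S_f$ that meet $\operatorname{int}K$ plus the number of components of $\operatorname{int}\mathcal S_f$. (All infinite numbers are read as $\infty$.)*

**Remark 4.** Theorem 6 of [1] gives three fixed points for a monotone $f\colon K\to K$ with bounded $\mathcal S_f$. It assumes points $x'\le x\le x''$ with $f(x')\ll x'$, $x\ll f(x)$ and $f(x'')\ll x''$. Every feasible $z\ge x$ then satisfies $z\ge f(x)\gg x$. So $\mathcal S_f$ misses $x+\partial K$, and the interior points $x'$ and $x''$ of $\mathcal S_f$ lie in different components. Thus (7) gives four fixed points. Unlike results of this type, (7) needs neither lower solutions nor an ordering of the feasible points.

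## VII. Examples

The first two examples show that the conclusions are optimal, even for monotone mappings. We write $a_+:=\max\{a,0\}$.

**Example 1** (the count is sharp for every cone). Let $\dim X\ge2$, $k\ge1$ and $m\ge0$. For $s\ge0$ define
$$g(s):=s\pm\operatorname{dist}(s,\{1,\dots,k+m\}),$$
with the minus sign on $[1,m+1]$ and the plus sign elsewhere. Then $g$ is continuous and nondecreasing, and $g\ge1$. The mapping $f(x):=g(\tau(x))v$ is monotone and satisfies (f). Its fixed points are exactly $v,2v,\dots,(k+m)v$.

A feasible $x$ with $\tau(x)=s$ satisfies $g(s)v\le x\le sv$. Therefore $\mathcal S_f$ is bounded and lies in $\operatorname{int}K$. Moreover, $\tau$ maps $\mathcal S_f$ onto $\{s:g(s)\le s\}$, which has $k$ components.

If $g(s)=s$, then $sv$ is the only feasible point with $\tau=s$. It is not an interior point of $\mathcal S_f$, since $\tau=s$ on $sv-\partial K$ and $\partial K\neq\{0\}$. If $g(s)<s$, then $sv$ is an interior point by (1). So $\tau$ maps $\operatorname{int}\mathcal S_f$ onto $\{s:g(s)<s\}$, which has $m$ components.

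Hence $\mathcal S_f$ has at least $k$ components and at least $m$ chambers, and equality holds in (7). For $P=K=\mathbb R_+^N$ and $v=(1,\dots,1)$, the mapping $f$ is a ReLU network.

**Example 2** (the location is sharp). Let $P=K$, and let $\rho$ be an equivalent norm that is nondecreasing on $K$. Take any $q\gg0$ with $\rho(q)=1$. Put $\mu(x):=\max\{s: sq\le x\}$ and
$$f(x):=\big(\mu(x)\rho(x)+(\rho(x)-1)_+\big)\,q .$$
This mapping is monotone. Since $aq\le x$ means $a\le\mu(x)$, its feasible set is $\{x\in K:\rho(x)\le1\}$, whatever the choice of $q$. Its only fixed points are $0$ and $q$. Thus any strongly positive point of the Pareto frontier of this set can be the only nonzero fixed point.

**Example 3** (the hypotheses are needed). Let $P=K=\mathbb R_+^2$.

1. Let $A$ be a closed disc in $\operatorname{int}K$, and let $f(x):=(x_1+\operatorname{dist}(x,A)^2,\,0)$. Then $\mathcal S_f=A$. The mapping is $C^1$, it is monotone on $A$, and its Jacobian is nonnegative at every point of $A$. It has no fixed point. So (T) cannot be replaced by monotonicity on $\mathcal S_f$ alone.
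2. The monotone mapping $f(x):=(x_1/2,\ 2x_2+(x_1-1)_+)$ has $\mathcal S_f=[0,1]\times\{0\}$ and fixes only $0$. So a nonzero feasible point cannot replace a strongly feasible one.
3. The mapping $f(x):=x/2$ has one chamber and fixes only $0$. So confinement cannot be omitted from Theorem 4 or Theorem 5.

## VIII. Applications

For networks on the orthant, (T) follows from a sign condition on the active constraints alone.

**Lemma 6.** *Let $P=K=\mathbb R^N_+$. Suppose that, whenever $z\in\mathcal S_f$ and $f_i(z)=z_i$, the function $f_i$ is nondecreasing near $z$ in each variable $x_j$ with $j\ne i$. Then (T) holds.*

*Proof.* Let $x\le y$ lie in a small cube around $z$, with $y\in\mathcal S_f$. A functional $\varphi\in K^*$ with $\varphi(x)=\varphi(y)$ involves only coordinates with $x_i=y_i$. Fix such an $i$. If $f_i(z)<z_i$, then $f_i(x)<x_i$ by continuity. Otherwise, $f_i(x)\le f_i(y)\le y_i=x_i$. ∎

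No restriction is placed on the dependence of $f_i$ on $x_i$, or on the signs of the derivatives of $f_i$ away from $\{z\in\mathcal S_f:f_i(z)=z_i\}$.

For saturating networks, no a priori bound has to be checked.

**Corollary 2.** *Assume (T), and let $f$ have bounded range. If at least $k$ components of $\mathcal S_f$ contain strongly feasible points, and $\mathcal S_f$ has at least $m$ chambers, then $f$ has at least $k+m-1$ fixed points.*

*Proof.* Choose $\beta>0$ with $f\le\beta v$ on $P$. By (1), the convex set $\{x\in\operatorname{int}P:x\gg\beta v\}$ lies in a single chamber $G_\infty$. This set contains every solution of $x=f(x)+sv$ with $s>\beta$. Hence $L_v\setminus G_\infty$ is bounded, and all other chambers are confined. Now apply (7). ∎

**Example 4.** Let $P=K=\mathbb R_+^2$. Let $\sigma(t):=\min\{t_+,1\}$ be the saturated linear activation, and consider the ReLU network
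$$f_1(x):=x_1+\big|\,|x_1-6|-3\,\big|-2+\sigma(x_2/5),\qquad f_2(x):=x_1-6\,\sigma\!\left(x_1-\tfrac{11}2\right).$$
It maps $\mathbb R_+^2$ into itself. Feasibility forces $x_1\in[1,5]\cup[7,11]$, where the inhibitory term in $f_2$ is locally constant. So (T) holds by Lemma 6.

The feasible set contains the rays $\{3\}\times[3,\infty)$ and $\{9\}\times[3,\infty)$, so it is unbounded. It contains $(4,4)$ and $(8,2)$, but not their infimum $(4,2)$. By Remark 2, it is not the feasible set of any sup-monotone mapping for this order. Both global hypotheses of Theorem 2 therefore fail.

However, $x_1$ and $f(x)$ are bounded on $\mathcal S_f$. The equation $x=f(x)+s(1,1)$ thus bounds $s$, and then $x$. Hence $\mathcal S_f$ is confined. The interior points $(3,4)$ and $(9,4)$ lie in different components, and Theorem 5 gives four fixed points. There are exactly four:
$$\left(\tfrac54,\tfrac54\right),\quad\left(\tfrac{25}6,\tfrac{25}6\right),\quad\left(\tfrac{29}4,\tfrac54\right),\quad\left(\tfrac{61}6,\tfrac{25}6\right).$$
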